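\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Kp}{K_{\mathrm{pot}}}

\title{Zero--infinity law for activation of\\ heralded exact one-way key distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The potential secret key of a bipartite state is the supremum of the amounts by which it can raise the heralded exact one-way distillable secret key of another state. We prove that this quantity is either zero or infinite for every finite-dimensional state. It is zero exactly when the sender's marginal is a mixture of pure states lying in an operator space determined by the support of the state. Erased states and full-rank states meet this criterion, but some super two-extendible states do not, although they have no such key of their own. For every $r\geq2$, an explicit $r$-extendible state in which the receiver holds one qubit unlocks arbitrarily large rates from suitable states whose own rate is zero. If the receiver's dimension is at least two, so does almost every state whose rank is below the sender's dimension, while almost every state of any other rank has zero potential. We also prove a zero--infinity law for the zero-error private capacity of finite-dimensional channels.
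\end{abstract}

\section{Introduction}

A quantum network usually offers several noisy resources at once, and the value of one resource can depend on the others. Two channels with zero quantum capacity can transmit quantum information together~\cite{SY08}. The private capacity is also nonadditive~\cite{LWZG09}, and its superactivation has recently been established~\cite{ZW26,UHE26}. A no-go theorem for a single resource therefore does not tell us whether that resource can safely be discarded.

Singh and Wilde~\cite{SW24} proved such a theorem for heralded exact one-way key distillation, in which a protocol may announce failure but must otherwise deliver a perfect key. Using the min-unextendible entanglement~\cite{WWW24}, they showed that \emph{super two-extendible} states yield no key in this setting. The class contains all erased, full-rank, and two-extendible states. In this paper we ask whether these states are still useless when another state is available. More generally, which states never raise the heralded exact key of any other state, and by how much can the remaining ones raise it?

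The corresponding quantity for channels with vanishing error is the potential capacity~\cite{SSW08,WY16}, which is finite in finite dimensions. Without error, the situation is different. Duan~\cite{Duan09} showed that one noiseless qubit or one ebit can unlock an arbitrarily large zero-error capacity. Cubitt, Chen, and Harrow~\cite{CCH11} and Cubitt and Smith~\cite{CS12} proved the existence of pairs of channels whose asymptotic zero-error capacities superactivate, and Shcherbakov~\cite{Shc26} found the smallest input dimension for superactivation of the one-shot zero-error quantum capacity. In the other direction, Shirokov and Shulman~\cite{SS15} gave sufficient conditions that exclude superactivation of the zero-error quantum capacity, for example that the noncommutative graph contains all diagonal matrices in some basis. These works supply examples and sufficient conditions. To our knowledge, no necessary and sufficient condition has been given for a resource never to raise an asymptotic zero-error private rate.

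Our contributions are the following. We define \emph{inert} states by a condition on a single copy. We prove that an inert state never changes the heralded exact one-way key of another state, and that every other state raises the key of suitable partners by arbitrarily large amounts (Theorem~\ref{thm:main}). The unbounded gain that Duan found for a perfect ebit is thus available from every state that gives any gain at all. We then show that super two-extendible states can fall on either side, and that some of them unlock unbounded rates from partners whose key is exactly zero (Theorem~\ref{thm:ext}). For generic states, the rank alone decides between the two cases (Theorem~\ref{thm:generic}). Finally, we obtain an analogous classification of channels (Theorem~\ref{thm:channel}).

Our main tool is a state version of the noncommutative graph~\cite{Duan09,DSW13}. The partner states combine a control system, as in~\cite{Duan09}, with a shield of the kind that separates zero-error privacy from coherence in~\cite{LY15}. The principal technical step is an upper bound on their key that holds for arbitrarily many copies.

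\section{Heralded exact one-way key distillation}

All systems are finite dimensional, logarithms are binary, $[x]\coloneqq\ket{x}\!\bra{x}$, and $L(A)$ is the space of operators on $A$. A perfect key with $\kappa$ values is equivalent~\cite{HHHO09} to a private state
\begin{equation}\label{eq:private}
\gamma^\kappa=\frac1\kappa\sum_{x,y=1}^{\kappa}\ket{xx}\!\bra{yy}_{A_0B_0}\otimes U_x\omega_{A_1B_1}U_y^\dagger,
\end{equation}
where $\omega$ is a state of the shield systems and the $U_x$ are unitary. In any extension of $\gamma^\kappa$, measuring $A_0$ and $B_0$ gives equal, uniform outcomes that are independent of the extending system.

Following~\cite{SW24}, let $K^{(1)}(\rho)$ be the supremum of $p\log\kappa$ over one-way LOCC channels, with a finite message from Alice to Bob, that take $\rho_{AB}$ to
\begin{equation}
p\,[1]_X\otimes\gamma^\kappa+(1-p)\,[0]_X\otimes\tau .
\end{equation}
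Here Alice holds the flag $X$, and $\tau$ is arbitrary. The heralded exact one-way distillable secret key is
\begin{equation}
K(\rho)\coloneqq\liminf_{n\to\infty}\frac1nK^{(1)}(\rho^{\otimes n}).
\end{equation}
By repeating a protocol and keeping its successful runs, the law of large numbers gives $K\geq K^{(1)}$.

A state $\sigma_{AB}$ is $r$-extendible if it has an extension to $AB_1\cdots B_r$ that is invariant under permutations of the $B_i$. It is super two-extendible if it has an extension $\omega_{ABB'}$ with $\supp\omega_{AB'}\subseteq\supp\sigma_{AB}$, where $B'\cong B$. In that case $K(\sigma)=0$~\cite[Theorem~1]{SW24}.

The following definition adapts the one in~\cite{WY16} to this setting.

\begin{definition}
The potential secret key of a bipartite state $\sigma$ is
\begin{equation}
\Kp(\sigma)\coloneqq\sup_\rho\,\bigl[K(\rho\otimes\sigma)-K(\rho)\bigr],
\end{equation}
where the supremum is over bipartite states of all finite dimensions.
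\end{definition}

\section{Error space of a bipartite state}

We define the \emph{error space} of $\rho_{AB}$ as
\begin{equation}
\cT(\rho)\coloneqq\spn\bigl\{\Tr_B\ket{v}\!\bra{v'}:\ v,v'\in\supp\rho\bigr\}\subseteq L(A).
\end{equation}
It is closed under adjoints, contains $\rho_A$, and satisfies $\cT(\rho\otimes\sigma)=\cT(\rho)\otimes\cT(\sigma)$. For the Choi state of a channel, it is the transpose of the noncommutative graph. For any operator subspace $\cT$ we write $\cT^\perp\coloneqq\{w:\Tr[wT]=0\ \forall T\in\cT\}$.

A \emph{code of size $\kappa$} for $\cT$ is a tuple $(M_x)_{x=1}^\kappa$ of positive semidefinite operators such that
\begin{equation}\label{eq:code}
M_xTM_y=0\quad\text{and}\quad\Tr[M_xT]=\Tr[M_yT]\qquad\forall T\in\cT,\ x\neq y .
\end{equation}
These are private analogues of the Knill--Laflamme conditions~\cite{KL97}.

\begin{lemma}\label{lem:code}
A key with $\kappa$ values can be distilled from $\rho$ with probability $p>0$ if and only if there are finitely many codes $(M_{m,x})_{x=1}^\kappa$ for $\cT(\rho)$, indexed by $m$, such that
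\begin{equation}\label{eq:povm}
\sum_{m,x}M_{m,x}\leq I,\qquad\sum_{m,x}\Tr[M_{m,x}\rho_A]=p.
\end{equation}
In that case $\kappa\leq d_A$. In particular, $K(\rho)\leq\log d_A$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:code}.\end{proof}

\begin{definition}
A state $\sigma_{AB}$ is inert if $\sigma_A$ is a convex combination of pure states that belong to $\cT(\sigma)$.
\end{definition}

The set of inert states is convex and closed under tensor products. Separable states are inert, because a product vector $a\otimes b$ in the support puts $\ket a\!\bra a$ in the error space. A state is also inert if its support contains $\supp(\sigma_A)\otimes\ket e$ for some nonzero vector $\ket e$, since then $\cT(\sigma)=L(\supp\sigma_A)$. This covers the examples studied in~\cite{SW24}: full-rank states, and erased private states with nonzero erasure probability.

\begin{lemma}\label{lem:inert}
If $\sigma$ is inert, then $K^{(1)}(\rho\otimes\sigma)=K^{(1)}(\rho)$ and $K(\rho\otimes\sigma)=K(\rho)$ for every $\rho$.
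\end{lemma}
\begin{proof}See Appendix~\ref{app:inert}.\end{proof}

An \emph{operator system} is a subspace $\cS\subseteq L(A)$ that contains $I$ and is closed under adjoints. Every operator system is the error space of a state with $\rho_A=I/d_A$, by the construction in~\cite[Lemma~2]{Duan09}. Indeed, small perturbations of $I/d_A$ give full-rank states $\alpha_1,\dots,\alpha_l$ that span $\cS$ and have average $I/d_A$. If $\psi^i$ purifies $\alpha_i$, then
\begin{equation}\label{eq:realize}
\rho_{A:B_1B_2}=\frac1l\sum_{i=1}^l\psi^i_{AB_1}\otimes[i]_{B_2}
\end{equation}
has error space $\cS$.

\section{Zero--infinity law for the potential secret key}

We now construct partners for a given state $\sigma_{A'B'}$. Restrict $A'$ to the support of $\sigma_{A'}$, let $d$ be its dimension, and let $\lambda>0$ be the smallest eigenvalue of $\sigma_{A'}$. On a copy $C$ of $A'$, define the operator system
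\begin{equation}\label{eq:G}
\cG\coloneqq\bigl(\sigma_{A'}^{-1/2}\,\cT(\sigma)\,\sigma_{A'}^{-1/2}\bigr)^{\mathsf T}.
\end{equation}
The state $\sigma$ is inert if and only if $I/d$ is a convex combination of pure states in $\cG$.

Let $Q$ and $S$ have dimensions $k$ and $s$, and define operator systems on $QS$ and on $A=QSC$ by
\begin{align}
\mathcal P&\coloneqq\Bigl\{\sum_{q=1}^k[q]_Q\otimes X_q:\ X_q\in L(S),\ \Tr X_1=\dots=\Tr X_k\Bigr\},\\
\cS_{k,s}&\coloneqq\mathcal P\otimes L(C)+L(QS)\otimes\cG^\perp.\label{eq:S}
\end{align}
Let $\rho^{k,s}$ be a state with error space $\cS_{k,s}$ whose marginal on $A$ is maximally mixed.

Informally, $Q$ holds the key, which is exposed whenever an operator from $\cG^\perp$ acts on the control $C$. Projecting $CA'$ onto a maximally entangled state eliminates those operators. The role of the shield $S$ is to stop $Q$ from supplying entanglement that could take the place of $\sigma$.

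\begin{lemma}\label{lem:lower}
For every state $\sigma$ and all $k,s\geq1$,
\begin{equation}\label{eq:onecopy}
K(\rho^{k,s}\otimes\sigma)\geq\frac\lambda d\log k .
\end{equation}
Moreover, for every $\delta>0$ there is an integer $N$, independent of $k$ and $s$, such that
\begin{equation}\label{eq:manycopies}
K(\rho^{k,s}\otimes\sigma^{\otimes N})\geq(1-\delta)\log k .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

When $\sigma$ is not inert, the partner on its own loses a fixed fraction of the key for large $k$.

\begin{lemma}\label{lem:upper}
If $\sigma$ is not inert, then there are integers $\ell,s\geq2$, depending only on $\sigma$, such that for every $k$,
\begin{equation}
K(\rho^{k,s})\leq\Bigl(1-\frac1\ell\Bigr)\log k+3\log(sd).
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Together, the last three lemmas give our main result.

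\begin{theorem}\label{thm:main}
For every finite-dimensional bipartite state $\sigma$,
\begin{equation}
\Kp(\sigma)=\begin{cases}0&\text{if $\sigma$ is inert,}\\+\infty&\text{otherwise.}\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
The first case is Lemma~\ref{lem:inert}. In the second, take $\ell$ and $s$ from Lemma~\ref{lem:upper}, and take $N$ from Lemma~\ref{lem:lower} with $\delta=1/(2\ell)$. Adding the copies of $\sigma$ one at a time gives
\begin{equation}
N\Kp(\sigma)\geq K(\rho^{k,s}\otimes\sigma^{\otimes N})-K(\rho^{k,s})\geq\frac{\log k}{2\ell}-3\log(sd).
\end{equation}
Since $N$, $\ell$, and $s$ do not depend on $k$, we can let $k\to\infty$.
\end{proof}

\subsection{Activation by extendible states}

The partners in Theorem~\ref{thm:main} may have positive key themselves. For the following states, partners with no key suffice. Let $\ket{D_0},\dots,\ket{D_r}$ be the Dicke basis of the symmetric subspace $\Sym^r$ of $r$ qubits, and set
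\begin{equation}\label{eq:dicke}
\ket{\psi^{(r)}}\coloneqq\frac1{\sqrt{r+1}}\sum_{i=0}^r\ket i_A\ket{D_i}_{B_1\cdots B_r},\qquad
\sigma^{(r)}_{AB_1}\coloneqq\Tr_{B_2\cdots B_r}\psi^{(r)} .
\end{equation}
The state $\sigma^{(r)}$ is $r$-extendible by construction. For $r\geq2$ it is therefore super two-extendible.

\begin{theorem}\label{thm:ext}
For all integers $r,k\geq2$, there is a state $\rho$ in which Alice's dimension is $k(r+1)$ such that
\begin{equation}
K(\rho)=K(\sigma^{(r)})=0,\qquad K(\rho\otimes\sigma^{(r)})\geq\frac{\log k}{(r+1)^2}.
\end{equation}
The same rate is achievable for heralded exact one-way entanglement distillation.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ext}.\end{proof}

Thus one fixed two-extendible state of a qutrit and a qubit unlocks arbitrarily large rates. Symmetric channels were already used as helpers with vanishing error in~\cite{SY08}, where an erasure channel suffices. In the exact setting, Lemma~\ref{lem:inert} shows that erased states never help.

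\begin{corollary}\label{cor:incomparable}
Neither of the sets of inert states and super two-extendible states contains the other.
\end{corollary}
\begin{proof}
The state $\sigma^{(2)}$ is super two-extendible, and it is not inert by Theorem~\ref{thm:ext} and Lemma~\ref{lem:inert}. Conversely, the state $\rho$ in~\eqref{eq:realize} with $\cS=L(\mathbb C^2)$ is inert. Conditioned on the flag $i$ it is pure, so every extension satisfies $\omega_{AB'}=\frac1l\sum_i\alpha_i\otimes\tau_i$ for some states $\tau_i$. The support of $\omega_{AB'}$ then contains a nonzero product vector. The support of $\rho$ contains none, because each $\psi^i$ is entangled and Bob holds the flag.
\end{proof}

\subsection{Generic states}

By ``almost every state of rank $r$,'' with $1\leq r\leq d_Ad_B$, we mean $\Tr_E\psi$ for almost every unit vector $\psi\in A\otimes B\otimes E$ with $d_E=r$.

\begin{theorem}\label{thm:generic}
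Let $d_B\geq2$.
\begin{enumerate}
\item If $r\geq d_A$, then almost every state of rank $r$ is inert.
\item If $r<d_A$, then for almost every state $\sigma$ of rank $r$ there are states $\rho_k$ such that $K(\rho_k)=0$ for all $k$ and $K(\rho_k\otimes\sigma)\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:generic}.\end{proof}

\subsection{Zero-error private capacity of channels}

The noncommutative graph of a channel $\mathcal N$ with Kraus operators $E_i$ is $\cG(\mathcal N)\coloneqq\spn\{E_i^\dagger E_j\}$. Input states have mutually orthogonal outputs and identical complementary outputs exactly when they form a code for $\cG(\mathcal N)$. Let $\kappa(\mathcal N)$ be the largest size of a nonzero code. The zero-error private capacity~\cite{LY15} is $P_0(\mathcal N)\coloneqq\lim_n\frac1n\log\kappa(\mathcal N^{\otimes n})$. A sender can restrict a channel to any input subspace at no cost, so the criterion now involves all such subspaces.

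\begin{theorem}\label{thm:channel}
Let $\mathcal M$ be a finite-dimensional channel. If $P\,\cG(\mathcal M)P$ contains a pure state for every nonzero projection $P$ on the input space, then $P_0(\mathcal N\otimes\mathcal M)=P_0(\mathcal N)$ for every finite-dimensional channel $\mathcal N$. Otherwise,
\begin{equation}
\sup_{\mathcal N}\,\bigl[P_0(\mathcal N\otimes\mathcal M)-P_0(\mathcal N)\bigr]=+\infty .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:channel}.\end{proof}

\section{Conclusion}

We determined the potential secret key of every finite-dimensional state for heralded exact one-way distillation. Although its definition involves a regularization and partners of unbounded dimension, it is zero or infinite according to a condition on the support and one marginal of a single copy. For erased and full-rank states, the no-go theorem of~\cite{SW24} persists in the presence of any other state. For general super two-extendible states it does not, even under $r$-extendibility for any fixed $r$.

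Two questions are left open. We have not classified the states that activate a partner whose key is exactly zero; Theorem~\ref{thm:generic} decides this outside a set of measure zero in each rank. We have also not classified the states that never raise the heralded exact one-way distillable entanglement.

\begin{thebibliography}{99}
\bibitem{SY08} G. Smith and J. Yard. ``Quantum communication with zero-capacity channels''. Science \textbf{321}, 1812 (2008).
\bibitem{LWZG09} K. Li, A. Winter, X. Zou, and G. Guo. ``Private capacity of quantum channels is not additive''. Phys. Rev. Lett. \textbf{103}, 120501 (2009).
\bibitem{ZW26} C. Zhu and X. Wang. ``Private communication via zero-private-capacity quantum channels'' (2026). arXiv:2609.10520.
\bibitem{UHE26} Uthirakalyani G, P. Halder, and D. Elkouss. ``Private communication from Pauli channels with no privacy'' (2026). arXiv:2609.20133.
\bibitem{SW24} V. Singh and M. M. Wilde. ``No-go theorem for heralded exact one-way key distillation'' (2024). arXiv:2404.01392.
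\bibitem{WWW24} K. Wang, X. Wang, and M. M. Wilde. ``Quantifying the unextendibility of entanglement''. New J. Phys. \textbf{26}, 033013 (2024).
\bibitem{SSW08} G. Smith, J. A. Smolin, and A. Winter. ``The quantum capacity with symmetric side channels''. IEEE Trans. Inf. Theory \textbf{54}, 4208 (2008).
\bibitem{WY16} A. Winter and D. Yang. ``Potential capacities of quantum channels''. IEEE Trans. Inf. Theory \textbf{62}, 1415 (2016).
\bibitem{Duan09} R. Duan. ``Super-activation of zero-error capacity of noisy quantum channels'' (2009). arXiv:0906.2527.
\bibitem{CCH11} T. S. Cubitt, J. Chen, and A. W. Harrow. ``Superactivation of the asymptotic zero-error classical capacity of a quantum channel''. IEEE Trans. Inf. Theory \textbf{57}, 8114 (2011).
\bibitem{CS12} T. S. Cubitt and G. Smith. ``An extreme form of superactivation for quantum zero-error capacities''. IEEE Trans. Inf. Theory \textbf{58}, 1953 (2012).
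\bibitem{Shc26} A. Shcherbakov. ``Minimal input dimension for superactivation of one-shot zero-error quantum capacity'' (2026). arXiv:2611.34040.
\bibitem{SS15} M. E. Shirokov and T. Shulman. ``On superactivation of zero-error capacities and reversibility of a quantum channel''. Commun. Math. Phys. \textbf{335}, 1159 (2015).
\bibitem{DSW13} R. Duan, S. Severini, and A. Winter. ``Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lov\'asz number''. IEEE Trans. Inf. Theory \textbf{59}, 1164 (2013).
\bibitem{LY15} D. Leung and N. Yu. ``Maximum privacy without coherence, zero-error'' (2015). arXiv:1509.01300.
\bibitem{HHHO09} K. Horodecki, M. Horodecki, P. Horodecki, and J. Oppenheim. ``General paradigm for distilling classical key from quantum states''. IEEE Trans. Inf. Theory \textbf{55}, 1898 (2009).
\bibitem{KL97} E. Knill and R. Laflamme. ``Theory of quantum error-correcting codes''. Phys. Rev. A \textbf{55}, 900 (1997).
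\bibitem{IH09} S. Ishizaka and T. Hiroshima. ``Quantum teleportation scheme by selecting one of multiple output ports''. Phys. Rev. A \textbf{79}, 042306 (2009).
\bibitem{CLM21} M. Christandl, F. Leditzky, C. Majenz, G. Smith, F. Speelman, and M. Walter. ``Asymptotic performance of port-based teleportation''. Commun. Math. Phys. \textbf{381}, 379 (2021).
\bibitem{CS06} B. Collins and P. \'Sniady. ``Integration with respect to the Haar measure on unitary, orthogonal and symplectic group''. Commun. Math. Phys. \textbf{264}, 773 (2006).
\bibitem{Hae79} W. Haemers. ``On some problems of Lov\'asz concerning the Shannon capacity of a graph''. IEEE Trans. Inf. Theory \textbf{25}, 231 (1979).
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

\emph{We show that distillation protocols correspond to families of codes satisfying~\eqref{eq:povm}.}

\medskip
Write a purification of $\rho$ as $\ket\psi=\sum_{e,b}F_e\ket b\otimes\ket b_B\otimes\ket e_E$ with $F_e:B\to A$, so that $\cT(\rho)=\spn\{F_eF_f^\dagger\}$. If Alice obtains a POVM element $M$, then Eve's unnormalized state has entries $\Tr[MF_eF_f^\dagger]$, and Bob's is $\beta_M=\sum_e(F_e^\dagger MF_e)^{\mathsf T}$. Furthermore,
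\begin{equation}
\Tr[\beta_M\beta_{M'}]=\sum_{e,f}\bigl\|\sqrt M\,F_eF_f^\dagger\sqrt{M'}\bigr\|_2^2 .
\end{equation}
Hence~\eqref{eq:code} says exactly that Bob's states are mutually orthogonal and that Eve's states are equal.

Suppose that a protocol $\sum_m\mathcal E_m\otimes\mathcal D_m$ is given, where $(\mathcal E_m)_m$ is an instrument and each $\mathcal D_m$ is a channel. Let $\mathcal E'_m$ be the part of $\mathcal E_m$ with flag $1$, and put $M_{m,x}=\mathcal E_m'^\dagger([x]_{A_0}\otimes I)$. These operators satisfy~\eqref{eq:povm}. The operator $\sum_m(\mathcal E'_m\otimes\mathcal D_m)(\psi)\otimes[m]$ is $p$ times an extension of a private state. For each $m$, therefore, Bob identifies $x$ with certainty and Eve's unnormalized state does not depend on $x$. So each $(M_{m,x})_x$ is a code.

Conversely, suppose that the codes are given. Alice applies the Kraus operators $\sum_x\ket x_{A_0}\otimes\sqrt{M_{m,x}}$, completed by a failure outcome, and sends $m$. Bob coherently performs a projective measurement that identifies $x$. The resulting vector is $\sum_x\ket{xx}\otimes\sqrt{M_{m,x}}\ket\psi$. For fixed $m$, the vectors $\sqrt{M_{m,x}}\ket\psi$ have the same marginal on $E$, so they equal $U_{m,x}\sqrt{M_{m,1}}\ket\psi$ for unitaries $U_{m,x}$ on $AB$. With $A$, $B$, and $m$ kept in the shields, the state upon success has the form~\eqref{eq:private} with $U_x=\bigoplus_mU_{m,x}$.

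Finally, for an outcome $m$ of positive probability, the $\kappa$ operators $\sqrt{\rho_A}M_{m,x}\sqrt{\rho_A}$ are nonzero and have orthogonal supports. Thus $\kappa\leq d_A$.\qed

\section{Proof of Lemma~\ref{lem:inert}}\label{app:inert}

\emph{We show that an inert state can be removed from any protocol.}

\medskip
Write $\sigma_{A'}=\sum_i\ket{a_i}\!\bra{a_i}$ with $\ket{a_i}\!\bra{a_i}\in\cT(\sigma)$. Given codes $(M_{m,x})_x$ for $\rho\otimes\sigma$ as in Lemma~\ref{lem:code}, define operators on $A$ by $M'_{(m,i),x}=\bra{a_i}M_{m,x}\ket{a_i}$. For $T\in\cT(\rho)$,
\begin{equation}\label{eq:reduce}
\begin{split}
M'_{(m,i),x}\,T\,M'_{(m,i),y}&=\bra{a_i}M_{m,x}\bigl(T\otimes\ket{a_i}\!\bra{a_i}\bigr)M_{m,y}\ket{a_i},\\
\Tr[M'_{(m,i),x}T]&=\Tr\bigl[M_{m,x}\bigl(T\otimes\ket{a_i}\!\bra{a_i}\bigr)\bigr].
\end{split}
\end{equation}
These are therefore codes for $\cT(\rho)$. Their sum is at most $\sum_i\|a_i\|^2I=I$, and setting $T=\rho_A$ shows that the success probability is unchanged. Thus $K^{(1)}(\rho\otimes\sigma)\leq K^{(1)}(\rho)$, and the reverse inequality follows by discarding $\sigma$. Applying this to $\rho^{\otimes n}$ and the inert state $\sigma^{\otimes n}$ proves the claim for $K$.\qed

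\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\emph{We construct protocols that achieve~\eqref{eq:onecopy} and~\eqref{eq:manycopies}.}

\medskip
The filter $\sqrt\lambda\,\sigma_{A'}^{-1/2}$ succeeds with probability $d\lambda$. It produces a state $\tilde\sigma$ with $\tilde\sigma_{A'}=I/d$ and $\cT(\tilde\sigma)=\cG^{\mathsf T}$. Let $\Phi$ be the standard maximally entangled state on $CA'$. For any further system $R$ and any $\Theta_R\geq0$, we claim that
\begin{equation}\label{eq:basiccode}
M_x=[x]_Q\otimes I_S\otimes\Phi_{CA'}\otimes\Theta_R,\qquad x=1,\dots,k,
\end{equation}
is a code for $\cS_{k,s}\otimes\cG^{\mathsf T}\otimes L(R)$. For the first summand in~\eqref{eq:S}, both conditions in~\eqref{eq:code} follow from the definition of $\mathcal P$. For the second, all the products and traces vanish, because $\bra\Phi w\otimes T\ket\Phi=\Tr[wT^{\mathsf T}]/d=0$ for $w\in\cG^\perp$ and $T\in\cG^{\mathsf T}$. With $R$ trivial and $\Theta=1$, this code has success probability $1/d^2$ on $\rho^{k,s}\otimes\tilde\sigma$. This proves~\eqref{eq:onecopy}.

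For~\eqref{eq:manycopies} we use a measurement for probabilistic port-based teleportation, whose success probability is known to tend to one~\cite{IH09,CLM21}. We give a short construction. Take $n$ copies of $\tilde\sigma$. Let $V_i:(\mathbb C^d)^{\otimes(n-1)}\to CA'_1\cdots A'_n$ be the isometry that inserts $\ket\Phi$ on $CA'_i$. Let $(h_a)_a$ be a Hermitian orthonormal basis of the traceless operators on $\mathbb C^d$, and put
\begin{equation}
J_a=\sum_{j=1}^{n-1}h_a^{(j)},\qquad J'_a=\sum_{j=1}^n(h_a)_{A'_j}-(h_a^{\mathsf T})_C .
\end{equation}
Then $J'_aV_i=V_iJ_a$. Let $\Pi$ and $\Pi'$ project onto the eigenspaces of $\sum_aJ_a^2$ and $\sum_aJ_a'^2$ with eigenvalues at most $n^{3/2}$. It follows that $\Pi'V_i=V_i\Pi$ and $\|J'_a\Pi'\|\leq n^{3/4}$. Since $\Phi=I/d^2+\frac1d\sum_ah_a^{\mathsf T}\otimes h_a$ and $\|h_a\|\leq1$,
\begin{equation}
\sum_iV_i\Pi V_i^\dagger=\Pi'\Bigl(\frac n{d^2}I+\frac1d\sum_a(h_a^{\mathsf T})_C\bigl(J'_a+(h_a^{\mathsf T})_C\bigr)\Bigr)\Pi'\leq\nu I,
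\end{equation}
where $\nu\coloneqq n/d^2+d(n^{3/4}+1)$.

The operators $M_{i,x}=[x]_Q\otimes I_S\otimes V_i\Pi V_i^\dagger/\nu$ thus sum to at most $I$, and for each $i$ they form a code of the form~\eqref{eq:basiccode}. The mean eigenvalue of $\sum_aJ_a^2$ is $(n-1)(d^2-1)/d\leq nd$. By Markov's inequality, the success probability is
\begin{equation}
\frac{n\Tr\Pi}{\nu\,d^{n+1}}\geq\frac n{\nu d^2}\Bigl(1-\frac d{\sqrt n}\Bigr),
\end{equation}
which tends to one. Fix $n$ so that it is at least $1-\delta/2$. Then fix $N$ so that filtering $N$ copies of $\sigma$ gives at least $n$ successes with probability at least $1-\delta/2$. Neither choice depends on $k$ or $s$.\qed

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

\emph{We bound $K(\rho^{k,s})$ under the assumption that $I/d$ is not a convex combination of pure states in $\cG$.}

\medskip
Fix a Hermitian orthonormal basis $\mathcal B$ of $L(C)$ that is the union of a basis of $\cG$ and a basis $\mathcal B_\perp$ of $\cG^\perp$. A \emph{word} is an operator $w=w_1\otimes\dots\otimes w_n$ with all $w_j\in\mathcal B$. Its weight $|w|$ is the number of its factors that lie in $\mathcal B_\perp$. We first fix constants that depend only on $\cG$. We then show that the relevant code vectors are detected by words of linear weight, and finally we count these vectors.

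\subsection{Choice of constants}

The pure states in $\cG$ form a compact set whose convex hull excludes $I/d$. By the separation theorem, there is a traceless Hermitian operator $H$ such that $\Tr[H\alpha]\geq3$ for every pure state $\alpha\in\cG$. If $\cG$ contains no pure state, we take $H=0$. Let
\begin{equation}
G\coloneqq e^{\varepsilon(H-I)},\qquad g\coloneqq\Tr[G]/d .
\end{equation}
At $\varepsilon=0$, the function $g$ equals $1$ and has derivative $-1$. We fix $\varepsilon>0$ such that $g<1$.

For states $\alpha$ and $\beta$ on $C$, define
\begin{equation}
D(\alpha,\beta)\coloneqq\sum_{b\in\mathcal B_\perp}\Tr[\alpha b\beta b]=\sum_{b\in\mathcal B_\perp}\bigl\|\sqrt\alpha\,b\sqrt\beta\bigr\|_2^2 .
\end{equation}
The identity $\sum_{b\in\mathcal B}bXb=\Tr[X]I$ gives $0\leq D\leq1$. If $D(\alpha,\alpha)=0$, then every pure state in the support of $\alpha$ lies in $\cG$, and so $\Tr[H\alpha]\geq3$. Hence $D(\alpha,\alpha)$ has a positive minimum on the compact set of states with $\Tr[H\alpha]\leq2$. We can therefore fix an integer $\ell\geq2$ such that
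\begin{equation}\label{eq:ell}
\Tr[H\alpha]+\frac\ell2D(\alpha,\alpha)\geq2\qquad\text{for all states }\alpha .
\end{equation}
We call a word \emph{heavy} if $|w|\geq n/\ell$.

For $s\geq\ell$, let $\phi_1,\dots,\phi_\ell$ be a Haar-random orthonormal tuple in $S$, and let
\begin{equation}
\Omega\coloneqq\mathbb E\bigl[\ket{\phi_1}\!\bra{\phi_1}\otimes\dots\otimes\ket{\phi_\ell}\!\bra{\phi_\ell}\bigr].
\end{equation}
We invert $\Omega$ by the standard Weingarten calculation~\cite{CS06}. By Schur--Weyl duality, $\Omega$ is a linear combination of the permutation operators $\pi$ on $S^{\otimes\ell}$. By orthonormality, $\Tr[\pi^{-1}\Omega]$ is $1$ for the identity permutation and $0$ otherwise. Expanding $\Omega$ and reindexing the sum gives
\begin{equation}
\Omega\sum_\pi\Tr[\pi^{-1}]\,\pi=\sum_\pi\Tr[\pi^{-1}\Omega]\,\pi=I .
\end{equation}
Thus $\Omega^{-1}=s^\ell(I+\Delta)$ with $\|\Delta\|\leq\ell!/s$. We fix $s$ so large that the extreme eigenvalues of $\Omega$ satisfy
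\begin{equation}\label{eq:s}
\omega_{\min}\geq g^{\ell/2}\,\omega_{\max}.
\end{equation}
Finally, let $Z_n\coloneqq g^{n/2}I-G^{\otimes n}$. This operator acts on $C^n$, and identities on other systems are left implicit.

\subsection{Detection by heavy words}

\begin{lemma}\label{lem:tuple}
Suppose that $u_1,\dots,u_\ell\in C^{\otimes n}$ satisfy $\bra{u_i}w\ket{u_{i'}}=0$ for all $i\neq i'$ and all heavy words $w$. Then
\begin{equation}
\prod_{i=1}^\ell\bra{u_i}G^{\otimes n}\ket{u_i}\geq\prod_{i=1}^\ell\|u_i\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The claim is trivial if some $u_i$ is zero, so we may assume that all of them are unit vectors. Let $\alpha_{ij}$ be the marginal of $u_i$ on the $j$th system. Fix $w_j=b$ and sum $|\bra{u_i}w\ket{u_{i'}}|^2$ over all the other factors of $w$. By $\sum_{b'\in\mathcal B}b'Xb'=\Tr[X]I$, the result is $\Tr[\alpha_{ij}\,b\,\alpha_{i'j}\,b]$. Consequently, for $i\neq i'$,
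\begin{equation}
\sum_{j=1}^nD(\alpha_{ij},\alpha_{i'j})=\sum_w|w|\,|\bra{u_i}w\ket{u_{i'}}|^2\leq\frac n\ell .
\end{equation}
The inequality holds because heavy words do not contribute and $\sum_w|\bra{u_i}w\ket{u_{i'}}|^2=1$.

Let $\bar\alpha_j=\frac1\ell\sum_i\alpha_{ij}$. Using bilinearity, and $D\leq1$ for the terms with $i=i'$, we obtain $\sum_jD(\bar\alpha_j,\bar\alpha_j)\leq2n/\ell$. By~\eqref{eq:ell}, this implies $\sum_j\Tr[H\bar\alpha_j]\geq n$. Jensen's inequality now gives
\begin{equation*}
\prod_i\bra{u_i}G^{\otimes n}\ket{u_i}\geq\exp\Bigl(\varepsilon\sum_{i,j}\bigl(\Tr[H\alpha_{ij}]-1\bigr)\Bigr)\geq1 .\qedhere
\end{equation*}
\end{proof}

Fix a basis of the traceless operators on $S$, and let $\mathcal Y_n$ be the set of $n$-fold tensor products of its elements.

\begin{lemma}\label{lem:detect}
If $v\in S^{\otimes n}\otimes C^{\otimes n}$ satisfies $\bra vZ_n\ket v>0$, then there are $Y\in\mathcal Y_n$ and a heavy word $w$ such that $\bra vY\otimes w\ket v\neq0$.
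\end{lemma}
\begin{proof}
Suppose that no such pair exists. Independently for each $j$, choose a Haar-random orthonormal tuple $\phi_{1j},\dots,\phi_{\ell j}$ in $S$. Define
\begin{equation}
\ket{u_i}\coloneqq\bigl(\bra{\phi_{i1}}\otimes\dots\otimes\bra{\phi_{in}}\otimes I_{C^n}\bigr)\ket v .
\end{equation}
For $i\neq i'$, each operator $\ket{\phi_{ij}}\!\bra{\phi_{i'j}}$ is traceless. So for every heavy word $w$,
\begin{equation}
\bra{u_i}w\ket{u_{i'}}=\bra v\Bigl(\bigotimes_j\ket{\phi_{ij}}\!\bra{\phi_{i'j}}\Bigr)\otimes w\ket v=0,
\end{equation}
and Lemma~\ref{lem:tuple} applies for every choice of the tuples.

For an operator $X\geq0$ on $C^n$, and with the tensor factors suitably ordered,
\begin{equation}
\mathbb E\prod_i\bra{u_i}X\ket{u_i}=\bra v^{\otimes\ell}\bigl(\Omega^{\otimes n}\otimes X^{\otimes\ell}\bigr)\ket v^{\otimes\ell}.
\end{equation}
This quantity lies between $\omega_{\min}^n\bra vX\ket v^\ell$ and $\omega_{\max}^n\bra vX\ket v^\ell$. We average the inequality of Lemma~\ref{lem:tuple} and use these bounds with $X=G^{\otimes n}$ and $X=I$, which yields
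\begin{equation}
\omega_{\max}^n\bra vG^{\otimes n}\ket v^\ell\geq\omega_{\min}^n\|v\|^{2\ell}.
\end{equation}
By~\eqref{eq:s}, $\bra vG^{\otimes n}\ket v\geq g^{n/2}\|v\|^2$. This contradicts $\bra vZ_n\ket v>0$.
\end{proof}

\subsection{Size of a code}

The next step is a rank argument in the spirit of Haemers~\cite{Hae79}.

\begin{lemma}\label{lem:count}
If $(M_x)_{x=1}^\kappa$ is a code for $\cS_{k,s}^{\otimes n}$ with $\sum_x\Tr[M_xZ_n]>0$, then
\begin{equation}\label{eq:count}
\kappa\leq(sd)^{3n}\,k^{(1-1/\ell)n}.
\end{equation}
\end{lemma}
\begin{proof}
Since $I_{QS}\in\mathcal P$, the operator $Z_n$ belongs to $\cS_{k,s}^{\otimes n}$. By~\eqref{eq:code}, $\Tr[M_xZ_n]>0$ for every $x$. So there is a vector $\xi_x$ in the range of $M_x$ with $\bra{\xi_x}Z_n\ket{\xi_x}>0$. As $Z_n$ acts trivially on $Q^n$, there is a string $q_x\in\{1,\dots,k\}^n$ such that $\ket{v_x}\coloneqq(\bra{q_x}\otimes I)\ket{\xi_x}$ satisfies $\bra{v_x}Z_n\ket{v_x}>0$. Lemma~\ref{lem:detect} provides $Y_x\in\mathcal Y_n$ and a heavy word $w_x$ with $\bra{v_x}Y_x\otimes w_x\ket{v_x}\neq0$.

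Label $x$ by $Y_x$, by $w_x$, and by the entries of $q_x$ at those positions where the factor of $w_x$ is not in $\mathcal B_\perp$. There are at most $s^{2n}d^{2n}k^{(1-1/\ell)n}$ labels.

Suppose that $x\neq y$ have the same label, with common operators $Y$ and $w$. We claim that
\begin{equation}
\ket{q_x}\!\bra{q_y}\otimes Y\otimes w\in\cS_{k,s}^{\otimes n}.
\end{equation}
At a position with $w_j\in\mathcal B_\perp$, the factor lies in $L(QS)\otimes\cG^\perp$. At any other position the two strings agree, and the factor is $[q]\otimes Y_j\otimes w_j$ for some $q$. It lies in $\mathcal P\otimes L(C)$ because $Y_j$ is traceless. This proves the claim.

By~\eqref{eq:code}, it follows that $\bra{v_x}Y\otimes w\ket{v_y}=0$. Among the indices with a given label, the matrix $\bigl(\bra{v_x}Y\otimes w\ket{v_y}\bigr)_{x,y}$ is thus diagonal and invertible, so the vectors $v_x$ are linearly independent. Each label therefore occurs at most $(sd)^n$ times.
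\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Consider a protocol on $(\rho^{k,s})^{\otimes n}$ with key size $\kappa$ and success probability $p>0$, and take codes as in Lemma~\ref{lem:code}. Alice's marginal is $I/d_A^n$, where $d_A=ksd$. By~\eqref{eq:povm},
\begin{equation}
\sum_{m,x}\Tr[M_{m,x}Z_n]\geq d_A^n\bigl(g^{n/2}p-g^n\bigr).
\end{equation}
If $p>g^{n/2}$, then one of the codes satisfies the hypothesis of Lemma~\ref{lem:count}, and~\eqref{eq:count} holds. Otherwise $p\log\kappa\leq g^{n/2}n\log d_A$. Hence
\begin{equation}
\frac1nK^{(1)}\bigl((\rho^{k,s})^{\otimes n}\bigr)\leq\max\Bigl\{\Bigl(1-\frac1\ell\Bigr)\log k+3\log(sd),\ g^{n/2}\log d_A\Bigr\}.
\end{equation}
The second entry tends to zero as $n\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ext}}\label{app:ext}

\emph{We show that $\sigma^{(r)}$ activates partners whose key is exactly zero.}

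\medskip
Call a subspace $\cT\subseteq L(A)$ \emph{robust} if, for every $n$ and all nonzero $u,u'\in A^{\otimes n}$, there is $w\in(\cT^\perp)^{\otimes n}$ with $\bra uw\ket{u'}\neq0$. This is the strong unextendibility of $\cT^\perp$ in the sense of~\cite{CCH11}; we use another name to avoid confusion with the extendibility of states. Robustness is preserved by transposition and by $\cT\mapsto X\cT X^\dagger$ for invertible $X$. If all elements of $\cT$ are supported on a subspace $A_0$, then compressing $w$ shows that robustness in $L(A)$ implies robustness in $L(A_0)$.

\begin{lemma}\label{lem:robust}
If $\cT(\sigma)$ is robust, then $K(\rho^{k,1})=0$ for every $k$.
\end{lemma}
\begin{proof}
By the remarks above, the space $\cG$ in~\eqref{eq:G} is robust. Let $\xi,\xi'\in Q^{\otimes n}\otimes C^{\otimes n}$ be nonzero, and choose strings $q,q'$ for which $(\bra q\otimes I)\ket\xi$ and $(\bra{q'}\otimes I)\ket{\xi'}$ are nonzero. There is then $w\in(\cG^\perp)^{\otimes n}$ with $\bra\xi(\ket q\!\bra{q'}\otimes w)\ket{\xi'}\neq0$. The operator in parentheses lies in $\cS_{k,1}^{\otimes n}$. So this space has no nonzero code of size at least two, and Lemma~\ref{lem:code} gives the claim.
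\end{proof}

\begin{lemma}\label{lem:dicke}
Let $r\geq1$, and embed Alice's system of $\sigma^{(r)}$ in any space $A$ of dimension at least $r+1$. Then $\cT(\sigma^{(r)})$ is robust in $L(A)$ and has dimension $r^2$.
\end{lemma}
\begin{proof}
Identify $\ket i$ with $\ket{D_i}$, so that $A=\Sym^r\oplus A_1$. By~\eqref{eq:dicke}, the transpose $\cT$ of the error space consists of the operators
\begin{equation}
T_X=P(I_2\otimes X)P\oplus0,\qquad X\in L(\Sym^{r-1}),
\end{equation}
where $P$ projects onto $\Sym^r$. For a unit vector $\phi\in\mathbb C^2$, the expectation of $T_X$ in $\phi^{\otimes r}$ equals that of $X$ in $\phi^{\otimes(r-1)}$. These numbers determine $X$, so $\dim\cT=r^2$.

For $z\in\mathbb C$, a column vector $a\in A_1$, and a row vector $b\in A_1^*$, put
\begin{equation}
e(z,a)=(\ket0+z\ket1)^{\otimes r}\oplus a,\qquad f(z,b)=(z\bra0-\bra1)^{\otimes r}\oplus b .
\end{equation}
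Then $f(z,b)\,T_X\,e(z,a)=0$, because the first qubit contributes the factor $z-z$. Hence $e(z,a)f(z,b)\in\cT^\perp$. For nonzero $u,u'\in A^{\otimes n}$,
\begin{equation}
\bra u\bigotimes_je(z_j,a_j)f(z_j,b_j)\ket{u'}=\Bigl(\bra u\bigotimes_je(z_j,a_j)\Bigr)\Bigl(\bigotimes_jf(z_j,b_j)\ket{u'}\Bigr).
\end{equation}
The vectors $e(z,a)$ span $A$ and the vectors $f(z,b)$ span $A^*$, so both factors are nonzero polynomials in the parameters. Their product is a nonzero polynomial, and so it is nonzero for some choice of the parameters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Let $\rho=\rho^{k,1}$ be the partner of $\sigma^{(r)}$. Lemmas~\ref{lem:robust} and~\ref{lem:dicke} give $K(\rho)=0$, and $K(\sigma^{(r)})=0$ by~\cite[Theorem~1]{SW24}. The rate follows from~\eqref{eq:onecopy} with $d=r+1$ and $\lambda=1/d$.

For $s=1$ we have $\mathcal P=\mathbb CI_Q$. After Alice projects $CA'$ onto $\Phi$, which succeeds with probability $1/d^2$, the remaining state has error space $\bra\Phi\cS_{k,1}\otimes\cG^{\mathsf T}\ket\Phi=\mathbb CI_Q$. This means that $Q$ is maximally mixed and in a product state with Eve's system. By the uniqueness of purifications, Bob can locally extract a system that is maximally entangled with $Q$. This gives $\log k$ ebits with probability $1/d^2$.
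\end{proof}

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

\emph{We show that the generic error space is all of $L(A)$ for $r\geq d_A$, and is robust for $r<d_A$.}

\medskip
For $\ket\psi=\sum_{e=1}^r\ket{v_e}_{AB}\ket e_E$, the error space is spanned by the $r^2$ operators $T_{ef}(\psi)=\Tr_B\ket{v_e}\!\bra{v_f}$. Their entries are polynomials in the real and imaginary parts of $\psi$. The error space is invariant under rescaling $\psi$, so we may ignore normalization. We use the fact that the zero set of a nonzero polynomial has measure zero.

Suppose that $r\geq d_A$. At $\ket\psi=\sum_{i=1}^{d_A}\ket i\ket0\ket i$, the operators $T_{ef}$ span $L(A)$. Some minor of order $d_A^2$ of their coefficient matrix is thus a nonzero polynomial. Hence $\cT(\sigma)=L(A)$ almost everywhere, and such states are inert.

For $r<d_A$ we use the algebraic method of~\cite{CCH11}. In the Grassmannian of $r^2$-dimensional subspaces of $L(A)$, let $\mathcal Z_n$ be the set of subspaces that violate the robustness condition at the given $n$. Consider the triples $(\cT,f,e)$, where $f$ is a nonzero row vector and $e$ a nonzero column vector on $A^{\otimes n}$, both taken up to scalars, such that $fwe=0$ for all $w\in(\cT^\perp)^{\otimes n}$. These triples form a Zariski-closed set, because $\cT^\perp$ has a polynomially varying basis on each standard chart of the Grassmannian. Projection along projective spaces preserves closedness, so $\mathcal Z_n$ is Zariski closed.

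Since $d_A\geq r+1$, $d_B\geq2$, and $\dim\Sym^{r-1}=r$, the vector $\psi^{(r)}$ embeds in $A\otimes B\otimes E$. By Lemma~\ref{lem:dicke}, its error space is a point of the Grassmannian outside $\mathcal Z_n$. There is therefore a homogeneous polynomial $p_n$ of positive degree in the Pl\"ucker coordinates that vanishes on $\mathcal Z_n$ but not at this point. The polynomial
\begin{equation}
\psi\mapsto p_n\Bigl(\bigwedge_{e,f}T_{ef}(\psi)\Bigr)
\end{equation}
is nonzero at $\psi^{(r)}$. Wherever it is nonzero, the error space has dimension $r^2$ and lies outside $\mathcal Z_n$. Discarding the zero sets for all $n$ shows that $\cT(\sigma)$ is robust for almost every $\sigma$. Lemma~\ref{lem:robust} and~\eqref{eq:onecopy} complete the proof, with $\rho_k=\rho^{k,1}$.\qed

\section{Proof of Theorem~\ref{thm:channel}}\label{app:channel}

\emph{We show that $\mathcal M$ gives no gain if every nonzero compression of its graph contains a pure state, and an unbounded gain otherwise.}

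\medskip
In the first case, let $(M_x)_x$ be a nonzero code for $\cG(\mathcal N)\otimes\cG(\mathcal M)$ on $AA'$. Let $P$ project onto the support of $\Tr_A\sum_xM_x$, and choose $T'\in\cG(\mathcal M)$ such that $PT'P=\ket a\!\bra a$ is a pure state. Since $M_x=PM_xP$, the conditions~\eqref{eq:code} for $T\otimes T'$ are the same as those for $T\otimes\ket a\!\bra a$. As in~\eqref{eq:reduce}, the operators $\bra aM_x\ket a$ form a code for $\cG(\mathcal N)$. This code is nonzero because $a$ lies in the range of $P$. Thus $\kappa(\mathcal N\otimes\mathcal M)=\kappa(\mathcal N)$ for every $\mathcal N$. Removing the copies of $\mathcal M$ one at a time gives $\kappa(\mathcal N^{\otimes n}\otimes\mathcal M^{\otimes n})=\kappa(\mathcal N^{\otimes n})$, as required.

In the second case, choose $P\neq0$ such that $P\,\cG(\mathcal M)P$ contains no pure state. Let $\cG$ be the transpose of this operator system on the range of $P$, whose dimension we denote by $d$. Fix $\ell$ and $s$ as in Appendix~\ref{app:upper}, with $H=0$. Then $G=gI$, and $Z_n=(g^{n/2}-g^n)I$ is positive definite. Lemma~\ref{lem:count} therefore applies to every nonzero code for $\cS_{k,s}^{\otimes n}$.

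Choose states $\alpha_i$ for $\cS_{k,s}$ as in~\eqref{eq:realize}. The channel $\mathcal N_k$ with Kraus operators $\sqrt{d_A\alpha_i/l}\otimes\ket i$ has graph $\cS_{k,s}$, and so
\begin{equation}
P_0(\mathcal N_k)\leq\Bigl(1-\frac1\ell\Bigr)\log k+3\log(sd).
\end{equation}
The code~\eqref{eq:basiccode}, with $\Phi$ shared between $C$ and the range of $P$, gives $P_0(\mathcal N_k\otimes\mathcal M)\geq\log k$. The difference tends to infinity with $k$.\qed

\end{document}
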